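\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\loss}{loss}

\title{The Size of Semidefinite Constraints for Community Detection with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) attains the exact recovery threshold of community detection with side information, at the price of a semidefinite constraint whose order is about the number of nodes $n$. This paper determines how far that constraint can be shrunk. We consider all relaxations of maximum likelihood that use $R$ semidefinite blocks of order at most $r$, with arbitrary auxiliary variables, chosen after seeing the side information but before seeing the graph. For the censored block model and the stochastic block model, we find a second sharp threshold in the quality of side information, inside the region where recovery is possible. Above it, a linear program is exact. Below it, the least block order of an exact relaxation is $n/(\log R)^{\Theta(\log\log n)}$, from polynomial $R$ up to the point where this quantity reaches one. For programs of polynomial size, the necessary block order therefore jumps from $1$ to $n\exp(-\Theta((\log\log n)^2))$. The converse is unconditional, and holds even if the relaxation is designed with knowledge of the true labels.
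\end{abstract}

\section{Introduction}

Community detection asks for the latent labels of the nodes of a graph. For the binary stochastic block model and the censored block model, the threshold for exact recovery is known~\cite{ABH,MNS,ABBS,HWX2}, and the SDP relaxation of maximum likelihood attains it~\cite{HWX,HWX2,Bandeira}. Saad and Nosratinia~\cite{SN} found how the threshold moves when each node also carries a non-graph observation, called side information. Esmaeili, Saad and Nosratinia~\cite{ESN} showed that SDP attains the new threshold. Later work has treated spectral algorithms~\cite{GJ} and more general attribute models~\cite{DBM}. Among efficient methods, an exact relaxation has a particular merit: it also proves that its output maximizes the likelihood.

The cost of the relaxations in~\cite{ESN} lies in one semidefinite constraint of order $n$ or $n+1$. A standard remedy is to replace a large constraint with many small ones, such as linear inequalities, second-order cones, or constraints on submatrices~\cite{AM,ZSP}. This raises two questions. How small can the constraints be made without losing exact recovery? And can side information take their place?

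This paper answers both questions. The answer is governed by an explicit parameter $\kappa$ that depends on the bulk of the distribution of side information, whereas the recovery threshold depends on its tail. Suppose that the recovery condition holds. If $\kappa>0$, a linear program with $O(n^2)$ inequalities is exact. If $\kappa<0$, the least block order of an exact relaxation with $R\ge n^4$ blocks is
\[
\max\Big\{1,\; n/(\log R)^{\Theta(\log\log n)}\Big\}.
\]
Thus, below the threshold, every exact program of polynomial size has a block of order $n^{1-o(1)}$. On the other hand, this order can be reduced below $n/(\log n)^C$ for every constant $C$. For partially revealed labels in the stochastic block model, the threshold is crossed when the revealed fraction equals the ratio of the two edge probabilities.

Several lines of work are related. Del Pia, Khajavirad and Kunisky~\cite{DKK} showed that the metric linear program fails at logarithmic degree. Charikar, Makarychev and Makarychev~\cite{CMM} proved Sherali--Adams lower bounds for cuts in sparse random graphs, and O'Donnell and Schramm~\cite{OS} proved matching upper bounds. Our model of relaxations goes back to Yannakakis~\cite{Yannakakis}. In that model, there are worst-case lower bounds for linear programs~\cite{CLRS,KMR}. Brown-Cohen and Raghavendra~\cite{BR} gave average-case bounds for linear programs, which require predicates supporting a pairwise uniform distribution and so do not cover graphs. Lower bounds on the total size of an SDP~\cite{LRS,KL} cannot answer our question, because here a small SDP is exact. Blocks of bounded order were studied by Fawzi and Parrilo~\cite{FP}, for exact descriptions of the cut polytope. Closest in spirit, Song and Parrilo~\cite{SP} showed that polynomially many blocks of order $o(n/\log^2 n)$ cannot approximate the semidefinite cone. A relaxation in our setting has an easier task, since it need only contain the Boolean points and be exact for a sparse random objective. Indeed, much smaller blocks suffice here.

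The main technical contribution is Lemma~\ref{lem:pos}. It shows that a randomly placed family of locally consistent distributions preserves positive definiteness of any fixed matrix-valued function, even one of nearly linear order. The local distributions follow the construction of~\cite{CMM}. The proof of the lemma combines hypercontractivity with an exponential weighting in the manner of Combes and Thomas~\cite{CT}. Our upper bound builds on the idea of~\cite{OS} that local constraints can certify a spectral bound.

Notation: $\mathbf I$ is the identity matrix and $\mathbf J$ the all-one matrix. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $Z_U$ for the principal submatrix of $Z$ on $U$. Also, $[n]=\{1,\dots,n\}$ and $h^-=\max(-h,0)$. Logarithms are natural. ``With high probability'' means with probability $1-o(1)$.

\section{System Model}

The true labels are $X^*=(x_i^*)\in\{\pm1\}^n$, and $Z^*\triangleq X^*X^{*T}$. We observe a symmetric matrix $G$ with zero diagonal, and side information $Y=(y_i)$. Given $X^*$, all the variables $G_{ij}$ ($i<j$) and $y_i$ are independent.

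\subsection{Binary Censored Block Model}
The labels are independent and uniform. Fix $a>0$ and $\xi\in(0,\frac12)$, and let $p=a\frac{\log n}{n}$. The entry $G_{ij}$ equals $x_i^*x_j^*$ with probability $p(1-\xi)$, equals $-x_i^*x_j^*$ with probability $p\xi$, and is zero otherwise. Set
\[
T_1=\log\frac{1-\xi}{\xi},\qquad a_+=a(1-\xi),\qquad a_-=a\xi .
\]

\subsection{Binary Symmetric Stochastic Block Model}
Here $n$ is even and $X^*$ is uniform among balanced vectors. Fix $a>b>0$. The entry $G_{ij}$ is Bernoulli with mean $p=a\frac{\log n}{n}$ if $x_i^*=x_j^*$, and with mean $q=b\frac{\log n}{n}$ otherwise. Set
\[
T_1=\log\frac{p(1-q)}{q(1-p)},\qquad a_+=\frac a2,\qquad a_-=\frac b2 .
\]
In both models $T_1\to T\triangleq\log(a_+/a_-)$.

\subsection{Side Information}
Each $y_i$ is the output of a common channel with input $x_i^*$. The channel may depend on $n$, and its alphabet is arbitrary. Let $\tilde y_i\in[-\infty,\infty]$ be the log-likelihood ratio of $+1$ against $-1$, and let $h_i\triangleq x_i^*\tilde y_i$. Node $i$ is \emph{revealed} if $h_i=\infty$. In the stochastic block model we assume that the law of $h_i$ is the same in both communities, as it is for noisy and for partially revealed labels. The $h_i$ are then i.i.d.\ in both models.

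Let $D$ be independent of $h_1$. It is distributed as $\sum_jG_{1j}x_1^*x_j^*$ in the censored model, and as the difference of independent $\mathrm{Binom}(\frac n2,p)$ and $\mathrm{Binom}(\frac n2,q)$ variables in the stochastic block model. The error exponent of a single node is
\[
\eta\triangleq\liminf_{n\to\infty}-\frac{\log\PP(T_1D+h_1\le0)}{\log n}.
\]
For noisy and partially revealed labels, $\eta=1$ is the recovery threshold of~\cite{SN,ESN}. The Chernoff bound always gives $\eta\ge(\sqrt{a_+}-\sqrt{a_-})^2$.

We assume that $h_1/\log n$ converges in distribution to a law on $[0,\infty]$, and denote its quantile function by $Q$. The parameter introduced in this paper is
\begin{equation}\label{eq:kappa}
\kappa\triangleq\inf_{0<s\le1}\varphi(s),\qquad
\varphi(s)\triangleq T\big(a_+(1-s)-a_-\big)+\frac1s\int_0^sQ(t)\,dt .
\end{equation}
The last term is the average strength of side information over the least informed fraction $s$ of the nodes. Two cases are of particular interest.
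\begin{itemize}
\item \emph{Partially revealed labels}, with erasure probability tending to $\epsilon$. If $\epsilon>0$, then $\kappa=T(a_+(1-\epsilon)-a_-)$. If $\epsilon=0$, then $\kappa=\infty$.
\item \emph{Noisy labels}, with error probability $\alpha$ satisfying $\log\frac{1-\alpha}{\alpha}=(\beta+o(1))\log n$. Then $\kappa=\beta-Ta_-$.
\end{itemize}

\subsection{Relaxations}
Let $\mathcal X$ be the set of labelings that agree with the revealed labels and, in the stochastic block model, are balanced. Maximum likelihood maximizes $F(x,xx^T)$ over $x\in\mathcal X$, where
\[
F(X,Z)\triangleq T_1\sum_{i<j}G_{ij}Z_{ij}+\sum_{i\text{ not revealed}}\tilde y_iX_i .
\]
Throughout, $Z$ is symmetric with unit diagonal. An \emph{$(R,r)$-relaxation} of $\mathcal X$ is a set
\begin{equation}\label{eq:relax}
\K=\{\Phi(w):\ w\in\mathcal W,\ B_1(w)\succeq0,\dots,B_R(w)\succeq0\}
\end{equation}
of pairs $(X,Z)$ that contains $(x,xx^T)$ for every $x\in\mathcal X$. Here $\mathcal W$ is an affine space of any finite dimension, the maps $\Phi$ and $B_\ell$ are affine, and each \emph{block} $B_\ell(w)$ is a symmetric matrix of order at most $r$. Linear programs have $r=1$, and second-order cone programs can be written with $r=2$.

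The relaxation may depend arbitrarily on the model parameters and on $Y$. The graph enters only through the objective, as it does in~\cite{ESN}. Some such restriction is needed, since otherwise the single inequality $F\le\max_{\mathcal X}F$ would be tight. We call $\K$ \emph{exact} if $F$ attains its maximum on $\K$ and every maximizer is a convex combination of $(X^*,Z^*)$ and $(-X^*,Z^*)$.

\section{Detection via Small Semidefinite Blocks}

This section states the results. Constants may depend on the graph model and on the side information, but not on $n$, $R$ or $r$.

\subsection{Strong Side Information}
Consider the linear program
\begin{equation}\label{eq:LP}
\begin{aligned}
\max\ &F(X,Z)\\
\text{subject to }\ &|X_i+X_j|-1\le Z_{ij}\le1-|X_i-X_j|,\quad i<j,\\
&X_i=x_i^*\quad\text{for revealed }i .
\end{aligned}
\end{equation}
This is the roof duality relaxation~\cite{HHS}. In the stochastic block model it is the minimum cut method of semi-supervised learning~\cite{BC}; see also~\cite{Jung}.

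\begin{Theorem}\label{thm:LP}
In either model, if $\eta>1$ and $\kappa>0$, then with high probability $(X^*,Z^*)$ is the unique solution of~\eqref{eq:LP}.
\end{Theorem}
\begin{proof} See Appendix~\ref{app:LP}. \end{proof}

\subsection{Arbitrary Side Information}
Split $[n]$ into $m$ fixed parts of size at most $\lceil n/m\rceil$. Let $H=\left[\begin{smallmatrix}1&X^T\\X&Z\end{smallmatrix}\right]$, indexed by $0,\dots,n$, and consider
\begin{equation}\label{eq:SDP}
\begin{aligned}
\max\ &F(X,Z)\\
\text{subject to }\ &Z_U\succeq0\quad\text{for every union $U$ of $\min(k,m)$ parts},\\
&|H_{li}+H_{lj}|-1\le H_{ij}\le1-|H_{li}-H_{lj}|\quad\text{for distinct }i,j,l,\\
&X_i=x_i^*\quad\text{for revealed }i,\\
&\langle\mathbf J,Z\rangle=0\quad\text{(stochastic block model only)}.
\end{aligned}
\end{equation}
This program has at most $n^3$ linear inequalities, and at most $m^k$ blocks of order at most $k\lceil n/m\rceil$.

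\begin{Theorem}\label{thm:SDP}
In either model, if $\eta>1$, there is a constant $C_1\ge1$ such that~\eqref{eq:SDP} is exact with high probability whenever $1\le m\le n$ and
\[
k\ge C_1\,m^{C_1/\log\log n}.
\]
\end{Theorem}
\begin{proof} See Appendix~\ref{app:SDP}. \end{proof}

\subsection{Weak Side Information}
The following converse is the main result of the paper.

\begin{Theorem}\label{thm:conv}
In either model, if $\kappa<0$, there are constants $C_2,c_0>0$ with the following property. Let $\K$ be any $(R,r)$-relaxation with $R\ge n$ and
\[
1\le r\le\frac{n}{(\log R)^{C_2\log\log n}} .
\]
Then, with high probability, $\K$ is not exact and
\[
\sup_{\K}F\ \ge\ \max_{x\in\mathcal X}F(x,xx^T)+c_0\,n\log n .
\]
This remains true if $\K$ is allowed to depend on $X^*$.
\end{Theorem}
\begin{proof} See Appendix~\ref{app:conv}. \end{proof}

Let $r^*(n,R)$ be the least $r\ge1$ for which some $(R,r)$-relaxation is exact with probability at least $\frac12$.

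\begin{Theorem}\label{thm:main}
In either model, let $\eta>1$. There is a constant $c_1>0$ such that the following hold for all large $n$ and all $R\ge n^4$. If $\kappa>0$, then $r^*(n,R)=1$. If $\kappa<0$, then
\[
\frac{n}{(\log R)^{C_2\log\log n}}\ \le\ r^*(n,R)\ \le\ \max\bigg\{1,\frac{n}{(\log R)^{c_1\log\log n}}\bigg\}.
\]
\end{Theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{Remark}
The converse concerns relaxations of maximum likelihood. It does not bound the running time of other estimators, such as spectral methods.
\end{Remark}

\subsection{Random Signed Graphs}
Theorem~\ref{thm:conv} is deduced from a statement about signed graphs with no planted labels. This statement also covers bounded average degree.

\begin{Theorem}\label{thm:core}
For every $\zeta\in(0,1)$ there are constants $C_3,N_0$ with the following property. Let $R\ge N\ge N_0$, $d\ge2$ and $1\le r\le N/(\log R)^{C_3\log d}$. Let $\K$ be a fixed $(R,r)$-relaxation of $\{\pm1\}^N$. Let $J_{ij}$, $1\le i<j\le N$, be i.i.d.\ with a finitely supported law on $[-1,1]$ that is invariant under negation and satisfies $\PP(J_{ij}\ne0)\le d/N$. Then, with probability at least $1-\zeta/d-1/N$, the set $\K$ contains a point $(X,Z)$ with
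\[
\max_i|X_i|\le N^{-3},\qquad\sum_{i<j}J_{ij}Z_{ij}\ge\sum_{i<j}|J_{ij}|-\zeta dN .
\]
\end{Theorem}
\begin{proof} See Appendix~\ref{app:core}. \end{proof}

\begin{Remark}
For $J_{ij}\in\{0,\pm1\}$, the theorem says that such a relaxation cannot certify that a random system of two-variable parity equations is far from satisfiable.
\end{Remark}

\section{Numerical Examples}

Table~\ref{tab} evaluates the threshold $\kappa=0$ from~\eqref{eq:kappa}. No simulation is involved. In every row the graph alone gives $\eta>1$, so side information does not affect whether recovery is possible. It nevertheless decides whether a large block is needed.

\begin{table}[h]
\centering
\caption{Side information at which large blocks become unnecessary.}
\label{tab}
\begin{tabular}{@{}cccccc@{}}
\toprule
$a$&$b$&$\xi$&$(\sqrt{a_+}-\sqrt{a_-})^2$&Revealed fraction $a_-/a_+$&Noisy labels $\beta=Ta_-$\\\midrule
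10&2&--&1.53&0.20&1.61\\
20&4&--&3.06&0.20&3.22\\
10&--&0.2&2.00&0.25&2.77\\
10&--&0.1&4.00&0.11&2.20\\\bottomrule
\end{tabular}
\end{table}

The two kinds of side information behave very differently. In the first row, revealing $21\%$ of the labels makes a linear program exact. Noisy labels with $\beta=1.5$ are all correct with high probability, yet an exact relaxation of polynomial size still needs a block of order $n^{1-o(1)}$. The second row shows that a denser graph raises the critical value of $\beta$. The reason is that a relaxation must rule out fractional solutions that satisfy almost every edge, and their advantage grows with the number of edges that contradict the true labels.

\section{Conclusion}
Side information has two separate thresholds. The exponent $\eta$ governs the recovery of the labels, and the parameter $\kappa$ decides whether an exact relaxation needs a semidefinite block of nearly linear order. When it does, the trade-off between the number and the order of the blocks is determined up to the constant in the exponent. This constant, the boundary case $\kappa=0$, and asymmetric side information in the stochastic block model remain open.

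\appendices

\section{Preliminaries}\label{app:pre}

Let $A_{ij}=G_{ij}x_i^*x_j^*$. The matrix $A$ is independent of $(h_i)$. Write $A=A^+-A^-$, where $A^+$ and $A^-$ are the adjacency matrices of the positive and the negative edges. Let $d_i^\pm$ be the corresponding degrees, and $t_i\triangleq T_1(d_i^+-d_i^-)$. We have
\begin{equation}\label{eq:EA}
\EE[A\,|\,X^*]=\frac{(a_+-a_-)\log n}{n}\,\mathbf J+\mu_1Z^*-\mu_2\mathbf I,
\end{equation}
where $\mu_2>0$, $\mu_1=0$ in the censored model, and $\mu_1=\frac{p+q}2$ in the stochastic block model. Below, $\EE A$ and $\EE A^\pm$ are conditional on $X^*$.

For a point $(X,Z)$, put $u_i=(1-x_i^*X_i)/2$ and $v_{ij}=(1-x_i^*x_j^*Z_{ij})/2$. Then
\begin{equation}\label{eq:loss}
\loss(X,Z)\triangleq\tfrac12\big[F(X^*,Z^*)-F(X,Z)\big]=T_1\sum_{i<j}A_{ij}v_{ij}+\sum_ih_iu_i,
\end{equation}
where $h_iu_i$ is read as zero for revealed nodes.

Being a log-likelihood ratio, $h=h_1$ satisfies
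\begin{equation}\label{eq:sym}
\PP(-h\in E)=\EE[e^{-h};\,h\in E]\qquad\text{for Borel }E\subset(0,\infty).
\end{equation}
The same identity holds for $T_1D$. It is preserved by independent sums, so it holds for $T_1D+h_1$.

\begin{Lemma}\label{lem:basic}
With high probability, all degrees are $O(\log n)$, $\|A^\pm-\EE A^\pm\|=O(\sqrt{\log n})$, and $\sum_ih_i^-=o(n\log n)$. If $\eta>1$, then $\PP(t_1+h_1\le\delta\log n)=o(1/n)$ for all sufficiently small $\delta>0$.
\end{Lemma}
\begin{proof}
The degree bound is the Chernoff bound. The norm bound is~\cite[Theorem 5]{HWX}: a symmetric matrix with zero diagonal and independent entries in $[0,1]$, of mean at most $C\frac{\log n}n$, is within $O(\sqrt{\log n})$ of its mean in operator norm with high probability. By~\eqref{eq:sym}, $\PP(h_1\le-t)\le e^{-t}$ for $t>0$. Hence $\EE h_1^-\le1$, and Markov's inequality gives the third claim.

For the last claim, couple the variables so that $t_1\ge T_1D-T_1$. By~\eqref{eq:sym}, for $y>0$,
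\[
\PP(T_1D+h_1\le y)\le(1+e^y)\,\PP(T_1D+h_1\le0).
\]
Take $y=\delta\log n+T_1$ with $\delta<\eta-1$.
\end{proof}

A \emph{class} is the whole node set in the censored model, and one community in the stochastic block model. Let $n'$ be its size. Positive edges lie within classes, where they have probability $a_+\log n/n'$. Let $e_+(S,S^c)$ count the positive edges leaving $S$, and define
\[
\Psi(S)\triangleq T_1e_+(S,S^c)+\sum_{i\in S}(h_i-T_1d_i^-).
\]
This function is additive over the intersections of $S$ with the classes. By the norm bounds of Lemma~\ref{lem:basic}, uniformly over subsets $S$ of a class with $|S|=sn'$,
\begin{equation}\label{eq:Psi}
\Psi(S)=n'\log n\,\big[Ts(a_+(1-s)-a_-)+o(1)\big]+\sum_{i\in S}h_i .
\end{equation}

We also use a standard consequence of the law of large numbers. Fix $M<\infty$, and clip the values $h_i/\log n$ in a class to $[0,M]$. Their empirical quantile function converges to $\min(Q,M)$ in $L^1$, in probability. Hence, with high probability and uniformly in $s$,
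\begin{equation}\label{eq:quant}
\text{the sum of the $sn'$ smallest clipped values}=n'\Big(\int_0^s\min(Q,M)+o(1)\Big).
\end{equation}

\section{Proof of Theorem~\ref{thm:LP}}\label{app:LP}

The constraints of~\eqref{eq:LP} give $u_i\in[0,1]$ and $|u_i-u_j|\le v_{ij}\le u_i+u_j$. Therefore
\[
\loss(X,Z)\ge T_1\sum_{i<j}A^+_{ij}|u_i-u_j|+\sum_i(h_i-T_1d_i^-)u_i=\int_0^1\Psi(\{i:u_i>\tau\})\,d\tau .
\]
It suffices to show that $\Psi(S)>0$ for every nonempty subset $S$ of a class. An optimal point then has $u=0$, and hence $v=0$.

Let $|S|=sn'$, and let $\mathbf 1_S$ be the indicator vector of $S$. By Lemma~\ref{lem:basic},
\[
\Psi(S)=\sum_{i\in S}(t_i+h_i)-T_1\mathbf 1_S^TA^+\mathbf 1_S\ge|S|\big(\delta-Ta_+s-o(1)\big)\log n .
\]
This is positive for $s\le s_0\triangleq\delta/(2Ta_+)$.

For larger sets, define $\varphi_M$ as in~\eqref{eq:kappa} with $\min(Q,M)$ in place of $Q$. These functions are continuous on $[s_0,1]$ and increase to $\varphi>0$ as $M\to\infty$. By compactness, some $\varphi_M$ has a positive minimum on $[s_0,1]$. From \eqref{eq:Psi}, \eqref{eq:quant} and $\sum_i h_i^-=o(n\log n)$, we get $\Psi(S)\ge n'\log n\,(s\varphi_M(s)-o(1))>0$.

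\section{Proof of Theorem~\ref{thm:SDP}}\label{app:SDP}

We first show that the small blocks certify a spectral bound.

\begin{Lemma}\label{lem:cert}
Let $W$ be symmetric, with $\|W\|\le\varrho<1$ and absolute row sums at most $C_0$, where $C_0\ge1$. Let the positive integers $\ell,K$ satisfy $4m\varrho^\ell\le1$ and $K\ge4C_0^{2\ell}+1$. If a symmetric matrix $M$ is positive semidefinite on every union of at most $K$ parts, then $\langle W,M\rangle\le3\tr M$.
\end{Lemma}
\begin{proof}
Let $P=\sum_{j\le\ell}\binom{1/2}{j}(-W)^j$, the truncated series of $(\mathbf I-W)^{1/2}$. Since $\sum_{j\ge1}|\binom{1/2}j|=1$, the absolute row sums of $P$ are at most $2C_0^\ell$, and $\|P^2-\mathbf I+W\|\le4\varrho^\ell$.

Let $g$ be a nonzero column of $P$. Let $\hat g$ be the average of $K$ independent vectors, each equal to $\|g\|_1\sgn(g_j)e_j$ with probability $|g_j|/\|g\|_1$. Then $\hat g^TM\hat g\ge0$, and
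\[
\EE\,\hat g\hat g^T=(1-1/K)\,gg^T+(\|g\|_1/K)\,\mathrm{diag}(|g_j|).
\]
Summing over the columns gives $\langle P^2,M\rangle\ge-\frac{4C_0^{2\ell}}{K-1}\tr M\ge-\tr M$.

For two parts $U,V$, positivity on $U\cup V$ bounds the nuclear norm of the $U\times V$ block of $M$ by $(\tr M_U+\tr M_V)/2$. The nuclear norm of $M$ is thus at most $m\tr M$. Hence
\[
\langle W,M\rangle=\tr M-\langle P^2,M\rangle+\langle P^2-\mathbf I+W,M\rangle\le3\tr M.\qedhere
\]
\end{proof}

Take $\delta<T(a_+-a_-)$ as in Lemma~\ref{lem:basic}. Put $\rho=\frac{\delta}{14}\log n$ and $\bar t=T_1(a_+-a_-)\log n$. With high probability, $t_i+h_i>14\rho$ for all $i$. Let $(X,Z)$ be feasible for~\eqref{eq:SDP}. With $v_{0i}\triangleq u_i$, the linear inequalities make $v$ a semimetric on $\{0,\dots,n\}$ with values in $[0,1]$. Let $\bar v_i=\frac1n\sum_{j=1}^nv_{ij}$ and $\bar u=\frac1n\sum_ju_j$.

\emph{The graph term.} Define $M_{il}=(\bar v_i+\bar v_l-v_{il})/2$. With $Z'_{il}=x_i^*x_l^*Z_{il}$, the matrix $M$ is the average over $j$ of the matrices
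\[
\big[\tfrac14(e_i-e_j)^TZ'(e_l-e_j)\big]_{i,l}.
\]
So $M$ is positive semidefinite on unions of at most $k-1$ parts. Also $M_{ii}=\bar v_i$ and $\langle\mathbf J,M\rangle=\frac n2\tr M$. In the stochastic block model, $\sum_i x_i^*=0$ gives $\langle Z^*,M\rangle=\frac14\langle\mathbf J,Z\rangle=0$. By~\eqref{eq:EA}, $T_1\langle\EE A,M\rangle\le\frac{\bar t}2\tr M$.

Apply Lemma~\ref{lem:cert} to $W=T_1(A-\EE A)/\rho$. We may take $C_0=O(1)$, $\varrho=(\log n)^{-1/3}$ and $\ell=\lceil3\log(4m)/\log\log n\rceil$. The choice $K=k-1$ is allowed if $C_1$ is large. We obtain
\begin{equation}\label{eq:graphterm}
T_1\sum_{i<l}A_{il}v_{il}=\sum_it_i\bar v_i-T_1\langle A,M\rangle\ge\sum_i\Big(t_i-\frac{\bar t}2-3\rho\Big)\bar v_i .
\end{equation}

Let $\mathcal B=\{i:t_i<\bar t-\rho\text{ or }h_i<-\rho\}$. Each node belongs to $\mathcal B$ with probability $o(1)$, so $|\mathcal B|=o(n)$ with high probability. Using $v_{ij}\le\bar v_i+\bar v_j$ for pairs inside $\mathcal B$,
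\[
\sum_{i\notin\mathcal B}\bar v_i\ge\Big(1-\frac{2|\mathcal B|}n\Big)\sum_{i\in\mathcal B}\bar v_i .
\]
Outside $\mathcal B$, the coefficients in~\eqref{eq:graphterm} are at least $3\rho+(\bar t/2-7\rho)$. The second summand is nonnegative, and the last inequality moves it to the nodes of $\mathcal B$. Thus~\eqref{eq:graphterm} is at least $\sum_i(w_i+\rho)\bar v_i$, where $w_i=2\rho$ for $i\notin\mathcal B$ and $w_i=t_i-12\rho$ for $i\in\mathcal B$. Note that $w_i+h_i\ge0$ for every $i$.

\emph{The side information term.} Each of $\bar v_i,u_i,\bar u$ is at most the sum of the other two. Together with $w_i+h_i\ge0$, this gives $w_i\bar v_i+h_iu_i\ge\min(w_i,h_i)\,\bar u$. The inequality also holds for revealed nodes, where $u_i=0$ and $\bar v_i=\bar u$. Therefore
\begin{equation}\label{eq:losslower}
\loss(X,Z)\ge\rho\sum_i\bar v_i+\bar u\,\Sigma,\qquad\Sigma\triangleq\sum_i\min(w_i,h_i).
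\end{equation}
We claim that, with high probability, either $\Sigma\ge0$, or no node is revealed and $\Sigma=\sum_ih_i$.

Suppose first that $\PP(h_1>\rho)\ge\frac12$. With high probability, at least $n/3$ terms of $\Sigma$ are at least $\rho$. The negative terms have total size at most $\sum_i h_i^-+O(|\mathcal B|\log n)=o(n\log n)$. So $\Sigma\ge0$.

Suppose next that $\PP(h_1>\rho)<\frac12$. By independence, $\PP(t_1\le13\rho)\le2\PP(t_1+h_1\le14\rho)=o(1/n)$. So all $w_i\ge\rho$ with high probability, and then $\Sigma\ge\sum_i\min(\rho,h_i)$. If all $|h_i|\le\rho$, the second alternative holds. Otherwise, condition on the values $|h_i|$. By~\eqref{eq:sym}, the conditional mean of $e^{-\min(\rho,h_i)/2}$ equals $1/\cosh(|h_i|/2)\le1$ if $|h_i|\le\rho$. It is at most $2e^{-\rho/2}\le1$ if $|h_i|>\rho$. By Markov's inequality, $\sum_i\min(\rho,h_i)\le0$ has conditional probability at most $2e^{-\rho/2}$. This proves the claim.

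The point $(X^*,Z^*)$ has loss zero. Under the second alternative, $(-X^*,Z^*)$ is feasible and has loss $\Sigma$. In both cases the optimal loss is at most $\min(0,\Sigma)$. By~\eqref{eq:losslower}, every maximizer has all $\bar v_i=0$. Then $Z=Z^*$ and all $u_i$ are equal, so~\eqref{eq:SDP} is exact.

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We embed a random signed graph in the least informed nodes and apply Theorem~\ref{thm:core}.

Choose $s$ with $\varphi(s)<0$. After decreasing $s$ slightly, we may assume that $Q(s')<\infty$ for some $s'\in(s,1)$. Let $N=\lfloor sn/4\rfloor$. In the censored model, let $S$ consist of the $4N$ nodes with the smallest $h_i$. In the stochastic block model, take the $2N$ smallest in each community. Break ties by index. With high probability, $h_i\le M\log n$ on $S$, where $M=Q(s')+1$. By \eqref{eq:Psi} and~\eqref{eq:quant},
\begin{equation}\label{eq:negPsi}
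\Psi(S)\le(s\varphi(s)+o(1))\,n\log n .
\end{equation}

Condition on $(X^*,Y)$, which fixes $S$ and $\K$. Split $S$ into $N$ groups, each made of two pairs. In the stochastic block model, take one pair from each community. Let $g(i)$ be the group of node $i$, and give the two nodes of each pair the signs $\sigma_i=+1$ and $\sigma_i=-1$. For $z\in\{\pm1\}^N$, define
\[
x_i(z)=x_i^*\sigma_iz_{g(i)}\quad(i\in S),\qquad x_i(z)=x_i^*\quad(i\notin S).
\]
Then $x(z)\in\mathcal X$, and $(x(z),x(z)x(z)^T)=\iota(z,zz^T)$ for an affine map $\iota$. Adding variables and equations to~\eqref{eq:relax} shows that $\iota^{-1}(\K)$ is an $(R,r)$-relaxation of $\{\pm1\}^N$.

For groups $g<g'$, put
\[
J_{gg'}=\sum_{i\in g,\;j\in g'}\sigma_i\sigma_jA_{ij}.
\]
These variables are i.i.d.\ and bounded by $16$. Their law is invariant under negation, because exchanging the nodes within both pairs of $g$ preserves the law of $A$. They are nonzero with probability at most $16p\le d/N$, where $d=4a\log n$.

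Fix $\zeta\in(0,1)$ and let $C_2=2C_3(\zeta)$. For large $n$, Theorem~\ref{thm:core} applies to $J/16$. With high probability it gives a point $(X',Z')\in\iota^{-1}(\K)$ with $\max_g|X'_g|\le N^{-3}$ and
\[
\sum_{g<g'}J_{gg'}Z'_{gg'}\ge\sum_{g<g'}|J_{gg'}|-16\zeta dN .
\]

Call an edge inside $S$ exceptional if it lies within a group, or if another edge joins the same two groups. The expected number of exceptional edges is $O(\log^2n)$, so there are $o(n)$ with high probability. In particular, $\sum|J_{gg'}|\ge\sum_{i<j\in S}|A_{ij}|-o(n)$.

Now evaluate~\eqref{eq:loss} at $\iota(X',Z')\in\K$. The coefficients of $X'$ have total size $O(n^2)$, so these terms contribute $o(1)$. Hence
\begin{align*}
2\loss(\iota(X',Z'))
&\le T_1\sum_{i\in S,\,j\notin S}A_{ij}+T_1\sum_{i<j\in S}\big(A_{ij}-|A_{ij}|\big)+\sum_{i\in S}h_i+16T_1\zeta dN+o(n)\\
&=\Psi(S)+16T_1\zeta dN+o(n).
\end{align*}
By~\eqref{eq:negPsi}, a small fixed $\zeta$ gives $\sup_\K F\ge F(X^*,Z^*)+2c_0n\log n$ for some $c_0>0$.

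Finally, let $x\in\mathcal X\cup\{-X^*\}$ and $x_i'=x_ix_i^*$. By~\eqref{eq:EA}, and by balance in the stochastic block model, $x'^T(\EE A)x'\le\mathbf 1^T(\EE A)\mathbf 1$. Lemma~\ref{lem:basic} then gives
\[
F(x,xx^T)-F(X^*,Z^*)\le T_1n\|A-\EE A\|+2\sum_ih_i^-=o(n\log n).
\]
Both assertions of the theorem follow.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The case $\kappa>0$ is Theorem~\ref{thm:LP}, and the lower bound is Theorem~\ref{thm:conv}. For the upper bound, take
\[
k=\big\lfloor\sqrt{\log R}\big\rfloor,\qquad m=\min\Big\{n,\big\lfloor(\log R)^{(\log\log n)/(4C_1)}\big\rfloor\Big\}.
\]
For large $n$ the hypothesis of Theorem~\ref{thm:SDP} holds. Since $\log m\le(\log\log R)^2$, we also have $(2m)^k+n^3\le R$.

If $m<n$, the block order is at most $2kn/m$, which gives the claim with $c_1=1/(8C_1)$. If $m=n$, replace each constraint $Z_U\succeq0$ by the requirement that $Z_U$ be a convex combination of the matrices $xx^T$, $x\in\{\pm1\}^U$. This takes at most $2^k$ linear inequalities. The feasible set shrinks, but it keeps the convex hull of the points $(x,xx^T)$, $x\in\mathcal X$. When~\eqref{eq:SDP} is exact, its maximizers lie in this hull. So the new program is exact with high probability, and $r^*=1$.

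\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

Symbols introduced in this appendix and the next are local to them.

Let $\Omega$ be a finite probability space with a symmetric relation called \emph{closeness}. Suppose that a random element is close to any given element with probability at most $\theta$. A \emph{local family} with parameters $(k,\gamma,\theta)$, where $0<\gamma\le1$, assigns a law $\nu_\omega$ on $\{\pm1\}^j$ to every tuple $\omega\in\Omega^j$ with $j\le k$, subject to three conditions.
\begin{enumerate}
\item[(P1)] The laws are consistent under permuting and deleting coordinates.
\item[(P2)] The moment $m(\omega)\triangleq\EE_{\nu_\omega}\prod_iz_i$ has mean zero in each entry $\omega_i$ when the others are fixed. It vanishes if some entry is close to no other entry.
\item[(P3)] $\nu_\omega(z)\ge\frac\gamma2\,\nu_{\omega_{-i}}(z_{-i})$, where the subscript $-i$ deletes coordinate $i$.
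\end{enumerate}
For a function $B$ on $\{\pm1\}^N$, let $\widehat B(S)$ be the uniform average of $B(z)z^S$, where $z^S=\prod_{i\in S}z_i$. For $\omega\in\Omega^N$, define
\[
\Lambda_\omega[B]\triangleq\sum_{|S|\le k}m(\omega_S)\widehat B(S).
\]
This is a linear combination of the values of $B$ whose weights sum to one. The weights may be negative.

\begin{Lemma}\label{lem:pos}
Let $k\ge8$ be a multiple of $4$, and suppose that $r\theta\le2^{-32}\gamma^2k^{-6}$. Let $B(z)$, $z\in\{\pm1\}^N$, be symmetric $r\times r$ matrices with $2^{-k/4}\mathbf I\preceq B(z)\preceq\mathbf I$. If $\omega$ has i.i.d.\ entries, then $\Lambda_\omega[B]$ is positive definite with probability at least $1-16r^22^{-k/2}$.
\end{Lemma}
\begin{proof} See Appendix~\ref{app:pos}. \end{proof}

\subsection{Parameters}
Choose $\gamma\in(0,1)$, depending only on $\zeta$, so that $\lambda=1-\gamma$ satisfies $\mu\triangleq\frac2\pi\lambda^2\arcsin(\lambda^2)\ge1-\zeta/4$. Set
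\[
t=\lceil12d/\zeta^2\rceil,\quad\Delta=t^3,\quad k=20\lceil\log_2R\rceil,\quad L=\lceil10\gamma^{-1}\log k\rceil,\quad\theta=\Delta^L/N .
\]
Then $\Delta^L\le(\log R)^{C\log d}$, where $C$ depends only on $\zeta$. For large $C_3$, the hypothesis $N\ge r(\log R)^{C_3\log d}$ therefore gives
\begin{equation}\label{eq:par}
r\theta\le2^{-32}\gamma^2k^{-6},\qquad2L\Delta^{2L}/N\le1/t .
\end{equation}

\subsection{A Coupling}
Let $H$ be a weighted graph on $tN$ vertices whose weights are i.i.d.\ with the law of $J_{12}$. Its edges are the pairs of nonzero weight. Let $\Omega=[tN]\times\{\pm1\}$, and draw $\omega_i=(\pi_i,s_i)$, $i\in[N]$, uniformly and independently. Say that $i$ \emph{collides} if $\pi_i=\pi_j$ for some $j\ne i$. If neither $i$ nor $j$ collides, set $J_{ij}=s_is_jH_{\pi_i\pi_j}$. Draw the remaining $J_{ij}$ afresh. For every value of $\omega$, the array $J$ has the required law.

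Obtain $H_0$ from $H$ by deleting every edge that meets a vertex of degree above $\Delta$ or lies on a cycle of length at most $2L$. Call an edge $ij$ of $J$ \emph{lost} if $i$ or $j$ collides, or if $\pi_i\pi_j$ is deleted. A given pair is a lost edge with probability at most
\[
\frac dN\bigg(\frac2t+\frac{2td}{\Delta}+\sum_{\ell=3}^{2L}\frac{(td)^{\ell-1}}{tN}\bigg)\le\frac{5d}{tN}.
\]
By Markov's inequality, at most $\zeta dN/4$ edges are lost, except with probability $\zeta/d$. By the Chernoff bound, $J$ has at most $dN$ edges, except with probability $e^{-dN/6}$.

\subsection{The Local Family}
Fix $H$. Call two elements of $\Omega$ close if their vertices are within distance $L$ in $H_0$. A ball of radius $L$ has at most $2\Delta^L$ vertices, so the value of $\theta$ above is valid.

If $u,v$ are at distance $\ell\le L$ in $H_0$, they are joined by exactly one non-backtracking walk of length at most $L$. Let $\Gamma_{uv}$ be $\lambda^\ell$ times the product of the signs on this walk. In particular $\Gamma_{uu}=1$. Set $\Gamma_{uv}=0$ at larger distances.

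\begin{Lemma}\label{lem:local}
For large $N$ and any vertices $u_1,\dots,u_j$ with $j\le k$, not necessarily distinct, $[\Gamma_{u_iu_l}]_{i,l}\succeq-\gamma\mathbf I$.
\end{Lemma}
\begin{proof}
Take the subgraph of $H_0$ formed by these vertices and all paths of length at most $L$ between them. It has at most $V=k^2L$ vertices. Let $D$ be its degree matrix, and let $W_\ell$ be its matrix of signed counts of non-backtracking walks of length $\ell$.

A segment of length at most $L$ in such a walk is determined by its endpoints. So at most $V^{\lceil\ell/L\rceil}$ walks of length $\ell$ start at any vertex. Since $\lambda^L\le k^{-10}$, the series $W(x)=\sum_{\ell\ge0}x^\ell W_\ell$ converges absolutely on $[0,\lambda]$. The terms with $\ell>L$ contribute to each entry at most
\[
\sum_{i\ge1}L\lambda^{iL}V^{i+1}\le2LV^2k^{-10}\le\gamma/k .
\]
The recurrences $W_2=W_1^2-D$ and $W_{\ell+1}=W_1W_\ell-(D-\mathbf I)W_{\ell-1}$, $\ell\ge2$, give the classical identity
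\[
\big(\mathbf I-xW_1+x^2(D-\mathbf I)\big)W(x)=(1-x^2)\mathbf I .
\]
Thus $W(x)$ is symmetric, continuous and invertible on $[0,\lambda]$, with $W(0)=\mathbf I$. It follows that $W(\lambda)\succ0$. The matrix in the lemma differs from $[W(\lambda)_{u_iu_l}]_{i,l}\succeq0$ by at most $\gamma/k$ in each entry.
\end{proof}

For a tuple $((\pi_i,s_i))_{i\le j}$ with $j\le k$, the matrix $\gamma\mathbf I+\lambda[s_is_l\Gamma_{\pi_i\pi_l}]_{i,l}$ is therefore positive semidefinite with unit diagonal. Draw a centered Gaussian vector with this covariance and take its signs. Then replace each sign, independently with probability $\gamma$, by a fair sign. Let $\nu$ be the resulting law.

Properties (P1) and (P3) are immediate. Negating $s_i$ negates $z_i$, and an entry close to no other gives an independent fair sign. This proves (P2). By the arcsine formula for Gaussian signs,
\begin{equation}\label{eq:corr}
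m(\omega_i,\omega_j)=\mu\sgn(J_{ij})\quad\text{for every edge $ij$ that is not lost.}
\end{equation}

\subsection{A Feasible Point}
Write $\K$ as in~\eqref{eq:relax}. For each $z$, choose a feasible $w(z)$ with $\Phi(w(z))=(z,zz^T)$. Restrict each $B_\ell$ to the sum of the ranges of the matrices $B_\ell(w(z))$, discarding the block if this space is zero. This does not affect feasibility on the affine hull of the $w(z)$. Every block is now positive definite at their barycenter.

Let $\bar w$ maximize $\sum_\ell\log\det B_\ell(w)$ over the convex hull of the $w(z)$, and put $\bar B_\ell=B_\ell(\bar w)$. The derivative toward $w(z)$ is nonpositive, so $\sum_\ell\tr(\bar B_\ell^{-1}B_\ell(w(z)))\le Rr$. Hence $B_\ell(w(z))\preceq Rr\bar B_\ell$.

Let $\tau=N^{-3}$ and $w'(z)=(1-\tau)w(z)+\tau\bar w$. The matrices
\[
(Rr)^{-1}\bar B_\ell^{-1/2}B_\ell(w'(z))\bar B_\ell^{-1/2}
\]
have eigenvalues between $\tau/(Rr)\ge R^{-5}\ge2^{-k/4}$ and $1$. They do not depend on $H$ or $\omega$. Apply Lemma~\ref{lem:pos} to each block, conditionally on $H$, using~\eqref{eq:par}. Since $\Lambda_\omega$ commutes with affine maps, the point $\Lambda_\omega[w']$ satisfies all the constraints, except with probability $16Rr^22^{-k/2}\le16R^{-7}$. Its image in $\K$ is
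\[
(X,Z)=(1-\tau)\big(\Lambda_\omega[z],\Lambda_\omega[zz^T]\big)+\tau\Phi(\bar w).
\]
Here $\Lambda_\omega[z_i]=0$ and $\Lambda_\omega[z_iz_j]=m(\omega_i,\omega_j)$ for $i\ne j$. The entries of $\Phi(\bar w)$ lie in $[-1,1]$. Thus $\max_i|X_i|\le N^{-3}$, and by~\eqref{eq:corr},
\[
\sum_{i<j}\big(|J_{ij}|-J_{ij}Z_{ij}\big)\le(1-\mu)dN+2\cdot\frac{\zeta dN}4+\tau N^2\le\zeta dN .
\]
For large $N$, the failure probabilities sum to at most $\zeta/d+1/N$.

\section{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

We view $\Lambda_\omega[B]$ as a multiplication operator on vector-valued functions of $\omega$. On functions of low degree, this operator is dominated by a positive diagonal part. We deduce that its nonpositive spectral subspace is almost orthogonal to the constant functions.

\subsection{Setup}
Put $\delta=2^{-k/4}$. For $|W|\le k$, let $\Lambda_W=\sum_{S\subseteq W}m(\omega_S)\widehat B(S)$. This is the mean of $B(z)$ when $z_W\sim\nu_{\omega_W}$ and the other coordinates are uniform. By (P3), for disjoint $C,U$ with $|C\cup U|\le k$,
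\begin{equation}\label{eq:dom}
\Lambda_W\succeq\delta\mathbf I,\qquad\Lambda_{C\cup U}\succeq\gamma^{|U|}\Lambda_C .
\end{equation}

Let $\mathcal H=L^2(\Omega^N;\mathbb R^r)$. Each $f\in\mathcal H$ has an orthogonal decomposition $f=\sum_Wf_W$, where $f_W$ depends only on $\omega_W$ and has mean zero in each of these coordinates~\cite[Ch.~8]{OD}. Let $\mathcal H_0$ be the subspace of components with $|W|\le k/2$, and let $P$ be the projection onto it. On $\mathcal H_0$, define
\[
\Theta f=\sum_W16^{-|W|}f_W,\qquad\|f\|_*^2=\sum_W\EE\big[f_W^T\Lambda_Wf_W\big]\ge\delta\|f\|^2 .
\]
Let $\mathcal L$ be multiplication by $\Lambda_\omega[B]$. We will prove
\begin{align}
\langle\Theta^{-1}f,\mathcal L\Theta f\rangle&\ge\tfrac\delta2\|f\|^2\qquad(f\in\mathcal H_0),\label{eq:E1}\\
\|(\mathbf I-P)\mathcal L\Theta\|&\le2\sqrt r\,2^{-k/2}.\label{eq:E2}
\end{align}

Set $m=0$ on tuples longer than $k$. By (P2), the term $\EE[m(\omega_S)f_W^T\widehat B(S)g_{W'}]$ vanishes if some index belongs to exactly one of $S,W,W'$. Therefore $\langle f,\mathcal Lg\rangle=\sum_{c,s,s'}\mathcal E_{c,s,s'}(f,g)$, where
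\begin{equation}\label{eq:form}
\mathcal E_{c,s,s'}(f,g)=\sum_{C,U,U'}\ \sum_{V\subseteq C}\EE\Big[m(\omega_{V\cup U\cup U'})\,f_{C\cup U}^T\,\widehat B(V\cup U\cup U')\,g_{C\cup U'}\Big].
\end{equation}
The outer sum is over disjoint sets $C,U,U'$ of sizes $c,s,s'$. Write $j=s+s'$. Below we always have $g\in\mathcal H_0$, so only terms with $c\le k/2$ and $j\le k$ occur.

\subsection{A Bilinear Bound}
Fix $C$ and $\omega_C$. Call a tuple in $\Omega^j$ \emph{linked} if each entry is close to another entry or to an entry of $\omega_C$. A random tuple is linked with probability at most
\[
p_j\triangleq(2k)^j\theta^{\lceil j/2\rceil}.
\]
To see this, take a rooted spanning forest of the closeness graph, with $C$ contracted to one root. Every other component has at least two entries. So at least $\lceil j/2\rceil$ entries have a parent. There are at most $(c+j)^j$ ways to assign parents, and each parent link has conditional probability at most $\theta$.

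Let $\chi_{s,s'}$ be the norm of the operator $L^2(\Omega^{s'})\to L^2(\Omega^s)$ whose kernel is the indicator of linked tuples. Then
\begin{equation}\label{eq:chi}
\chi_{s,s'}\le\sqrt{p_j},\qquad\chi_{1,1}\le(c+1)\theta\le k\theta .
\end{equation}
The first bound is the Hilbert--Schmidt norm. For the second, two linked entries are close to each other, or are both close to entries of $\omega_C$. These two kernels have norms at most $\theta$ and $c\theta$.

Given $r\times r$ matrices $M(S)$ for the $j$-subsets $S$ of $[N]\setminus C$, form a block matrix $\mathbf M$. Its $(U,U')$ block is $M(U\cup U')$ if $U$ and $U'$ are disjoint, and zero otherwise. Let $\psi$ be a function on $\Omega^s\times\Omega^{s'}$ with $|\psi|\le1$ that vanishes off the linked tuples. For any vector-valued functions $\alpha_U$ and $\beta_{U'}$,
\begin{equation}\label{eq:bil}
\bigg|\sum_{U,U'}\EE\big[\psi(\omega_U,\omega_{U'})\,\alpha_U(\omega_U)^TM(U\cup U')\,\beta_{U'}(\omega_{U'})\big]\bigg|
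\le\chi_{s,s'}\|\mathbf M\|\Big(\sum_U\EE|\alpha_U|^2\Big)^{\frac12}\Big(\sum_{U'}\EE|\beta_{U'}|^2\Big)^{\frac12}.
\end{equation}
Indeed, $(\omega_U,\omega_{U'})$ has the same law for all disjoint $U,U'$. Replace it by one common random pair, move the sum inside the expectation, and bound that sum using $\|\mathbf M\|$. The definition of $\chi_{s,s'}$ then gives~\eqref{eq:bil}.

\subsection{Proof of~\eqref{eq:E1}}
Let $f\in\mathcal H_0$ and $j\ge1$. The nonzero terms of $\mathcal E_{c,s,s'}(f,f)$ have $c+j\le k$. Write $S=U\cup U'$, and let $B_{z_C}$ be $B$ with the coordinates in $C$ fixed. Then
\[
\sum_{V\subseteq C}m(\omega_{V\cup S})\widehat B(V\cup S)=\EE_{z_C\sim\nu_{\omega_C}}\big[\psi\,\widehat{B_{z_C}}(S)\big],
\]
where $\psi$ is the conditional mean of $z^S$ given $z_C$ under $\nu_{\omega_{C\cup S}}$. We have $|\psi|\le1$ and
\[
\nu_{\omega_C}(z_C)\,\psi=2^{-c}\sum_{V\subseteq C}m(\omega_{V\cup S})z^V .
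\]
By (P2), $\psi$ vanishes off the linked tuples. By (P1), it is the same function of $(\omega_U,\omega_{U'})$ for all $U,U'$.

Fix $z_C$. Let $\bar B$ be the uniform mean of $B_{z_C}$, and let $\tilde B=\bar B^{-1/2}B_{z_C}\bar B^{-1/2}$. For a unit vector $e$, the function $\phi=e^T\tilde Be$ has mean one and values in $[0,2^q]$, where $q=k/4$. Hypercontractivity~\cite[Ch.~9]{OD} bounds its homogeneous part of degree $j$:
\[
\|\phi^{=j}\|_2\le(q-1)^{j/2}\|\phi\|_{q/(q-1)}\le q^{j/2}\|\phi\|_\infty^{1/q}\le2q^{j/2}.
\]
By polarization, the same bound holds for $e^T\tilde Be'$ with any unit vectors $e,e'$.

Let $M(S)$ be the Fourier coefficients of $\tilde B$. Summing over coordinate vectors gives
\[
\sum_{|S|=j}|M(S)e|^2\le4rq^j,\qquad\sum_{|S|=j}\|M(S)\|_F^2\le4r^2q^j .
\]
The first bound gives $\|\mathbf M\|\le2\sqrt r\,k^{j/2}$ when $s=0$ or $s'=0$. Each $M(S)$ occurs at most $2^j$ times in $\mathbf M$, so the second gives $\|\mathbf M\|\le2rk^{j/2}$ in all cases. Together with~\eqref{eq:chi} and $r\theta\le1$, these bounds yield
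\begin{equation}\label{eq:prod}
\chi_{s,s'}\|\mathbf M\|\le2(2k^2)^{j/2}(r\theta)^{j/4}.
\end{equation}
To check~\eqref{eq:prod}, consider three cases. If $s=0$ or $s'=0$, use $\sqrt r\,\theta^{\lceil j/2\rceil/2}\le(r\theta)^{\lceil j/2\rceil/2}$. If $s=s'=1$, use the second bound in~\eqref{eq:chi}. Otherwise $j\ge3$, and $r\theta^{\lceil j/2\rceil/2}\le(r\theta)^{\lceil j/2\rceil/2}$.

Apply~\eqref{eq:bil} with $\alpha_U=\bar B^{1/2}f_{C\cup U}$ and $\beta_{U'}=\bar B^{1/2}f_{C\cup U'}$. Average over $z_C$ and $\omega_C$, and sum over all $C$, using the Cauchy--Schwarz inequality. The mean of $\bar B$ over $z_C$ is $\Lambda_C$. Each set $W$ arises as $C\cup U$ in at most $k^s$ ways, so~\eqref{eq:dom} gives
\[
\sum_C\sum_{|U|=s}\EE\big[f_{C\cup U}^T\Lambda_Cf_{C\cup U}\big]\le(k/\gamma)^s\|f\|_*^2 .
\]
Consequently,
\[
\Big|\sum_c\mathcal E_{c,s,s'}(f,f)\Big|\le2\Big[(2k^3/\gamma)^{1/2}(r\theta)^{1/4}\Big]^j\|f\|_*^2\le2\cdot160^{-j}\|f\|_*^2 .
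\]
Replacing $(f,f)$ by $(\Theta^{-1}f,\Theta f)$ multiplies this term by $16^{s-s'}\le16^j$. The terms with $j=0$ are unchanged, and they sum to $\|f\|_*^2$. Therefore
\[
\langle\Theta^{-1}f,\mathcal L\Theta f\rangle\ge\Big(1-2\sum_{j\ge1}(j+1)10^{-j}\Big)\|f\|_*^2\ge\tfrac12\|f\|_*^2,
\]
which proves~\eqref{eq:E1}.

\subsection{Proof of~\eqref{eq:E2}}
Let $f\perp\mathcal H_0$ and $g\in\mathcal H_0$ be unit vectors. Only terms with $c+s>k/2$ occur in~\eqref{eq:form}. For each of the $2^c$ sets $V$, apply~\eqref{eq:bil} with $\psi=m(\omega_V,\cdot,\cdot)$ and $M(S)=\widehat B(V\cup S)$. Parseval's identity gives $\|\mathbf M\|_F^2\le2^jr$. Summing over $C$ by Cauchy--Schwarz costs a factor of at most $2^{(c+s)/2}2^{(c+s')/2}$. The hypothesis on $\theta$ gives $\sqrt{p_j}\le8^{-j}$. Hence
\[
|\mathcal E_{c,s,s'}(f,\Theta g)|\le\sqrt r\,4^c\,2^j\,8^{-j}\,16^{-c}=\sqrt r\,4^{-c-s-s'}.
\]
The sum over $c+s>k/2$ and $s'\ge0$ is at most $\frac43\sqrt r\sum_{i>k/2}(i+1)4^{-i}\le2\sqrt r\,2^{-k/2}$.

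\subsection{Completion of the Proof}
Let $\Pi_\omega$ project onto the eigenvectors of $\Lambda_\omega[B]$ with nonpositive eigenvalues. Let $\Pi$ be multiplication by $\Pi_\omega$, which commutes with $\mathcal L$. Put $\mathcal Y=\Pi\Theta:\mathcal H_0\to\mathcal H$ and $\mathcal A=\Theta^{-1}P\mathcal L\Theta$. Then
\[
\mathcal L\mathcal Y-\mathcal Y\mathcal A=\Pi(\mathbf I-P)\mathcal L\Theta .
\]
Suppose that $\sigma=\|\mathcal Y\|>0$. Choose unit vectors $g,f$ with $\mathcal Yg=\sigma f$ and $\mathcal Y^*f=\sigma g$. Since $f$ lies in the range of $\Pi$, we have $\langle f,\mathcal Lf\rangle\le0$. By~\eqref{eq:E1},
\[
\langle f,(\mathcal L\mathcal Y-\mathcal Y\mathcal A)g\rangle=\sigma\langle f,\mathcal Lf\rangle-\sigma\langle g,\mathcal Ag\rangle\le-\sigma\delta/2 .
\]
Comparing with~\eqref{eq:E2} gives $\sigma\le4\sqrt r\,2^{-k/4}$, which also holds if $\sigma=0$. Finally, $\Theta$ fixes the constant functions $e_1,\dots,e_r$. Thus
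\[
\PP\big(\Lambda_\omega[B]\not\succ0\big)\le\EE\tr\Pi_\omega=\sum_{i=1}^r\|\mathcal Ye_i\|^2\le r\sigma^2\le16r^22^{-k/2},
\]
which proves Lemma~\ref{lem:pos}.

\end{document}
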